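# The Exact Bandwidth Threshold for Convolutional Filtering on Sampled Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters on a Gaussian-weighted graph are the standard substitute for filters on a manifold. Existing guarantees need the number of samples under the kernel, $\nu=n\epsilon^{d/2}$, to grow at least like $\log n$. We determine how small the bandwidth $\epsilon\to0$ can actually be. Take $n$ uniform samples of a closed connected manifold of dimension $d\ge2$. Graph filters converge to manifold filters after a scalar rescaling of the Laplacian if and only if $D=n(\epsilon\log n)^{d/2}\to\infty$. In particular, $\nu$ may tend to zero, and filters converge in a regime where the low eigenvalues do not. For unit volume, the rescaling depends only on $d$ and $\nu$. For bounded Lipschitz responses and $H^1$ signals the error is at most $C(e^{-cD}+\epsilon^c)$, and the graph can be pruned to expected degree $O(D)$. For $D\le c\log n$, no graph filter with a nonincreasing response approximates the heat filter to better than $ce^{-CD}$.

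## 1. Introduction

A manifold filter is a function of the Laplace–Beltrami (LB) operator. To run it on data, one joins $n$ sampled points by Gaussian weights of bandwidth $\epsilon$ and applies the same function to the graph Laplacian. Wang, Ruiz and Ribeiro [1] gave a non-asymptotic error bound for this procedure when $\epsilon\ge n^{-1/(d+4)}$.

One reason given in [1] for preferring manifolds to graphons is that manifolds can be limits of graphs of finite degree. Their bound, however, needs polynomially many samples under the kernel, and later manifold results still need at least logarithmically many. These results compare eigenpairs, and a few poorly connected nodes are enough to create spurious low eigenvalues. A filter may not notice such nodes. This leaves open which bandwidths, and how many edges, filtering really needs.

**Contributions.** We answer the bandwidth question for uniform samples of a closed connected manifold of dimension $d\ge2$. The relevant parameter is $D=n(\epsilon\log n)^{d/2}$.

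- We construct a universal gain $\beta_d(n\epsilon^{d/2})$ such that the rescaled graph Laplacian approximates the LB operator in the resolvent sense (Theorem 1).
- We deduce a filter bound with no eigengap, bandlimit or frequency-threshold assumption (Theorem 2). It also holds on a pruned graph of expected degree $O(D)$, and for graph neural networks (Corollary 1).
- We prove a lower bound of the same exponential order in $D$ for all nonincreasing graph responses (Theorem 3). This gives the exact threshold $\epsilon\gg n^{-2/d}/\log n$ (Corollary 2).

**Related Works.** Rates for manifold filters and networks appear in [1–4]. They rest on spectral convergence results, such as [5–7], which require $\nu\gtrsim\log n$ or more. For large bandwidths these results give explicit exponents, which we do not try to match.

The closest result for sparse graphs is due to Armstrong and Venkatraman [8]. They prove optimal spectral rates, with a homogenized constant, on the giant cluster of a Euclidean geometric graph at a fixed intensity above the percolation threshold. Exponentially decaying weights on a point process form a Miller–Abrahams network. Faggionato proved its homogenization at fixed disorder [9] and found the strong-disorder asymptotics of the infinite-volume conductivity [10], following the percolation picture of [11]. In our problem the space is curved and the disorder grows with the sample size.

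Our homogenization step uses the subadditive method of Armstrong and Smart [12, 13] and the coarse-graining and div–curl arguments of Armstrong and Kuusi [14]. Armstrong, Kuusi and Loher [15] proved that elliptic equations homogenize at a scale polynomial in the contrast. Lemma 1 is a counterpart of their theorem for networks with cubic symmetry, and we give a direct proof of it.

## 2. Preliminary definitions

### 2.1 Graph signal processing: graph filters

Symmetric weights $w_{ij}\ge0$ on $n$ nodes define the Laplacian $(\mathbf Lu)_i=\sum_jw_{ij}(u_i-u_j)$. It is positive semidefinite for the inner product $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, whose norm we write $\|\cdot\|_n$. The graph filter with frequency response $h:[0,\infty)\to\mathbb R$ is the matrix $h(\mathbf L)$.

### 2.2 Manifold signal processing: manifold filters

Throughout, $\mathcal M\subset\mathbb R^{\mathsf N}$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. After a dilation, its volume measure $\mu$ has mass one. We write $\operatorname{dist}$ for geodesic distance and $B(x,r)$ for open geodesic balls.

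The LB operator $\mathcal L=-\operatorname{div}\nabla$ has orthonormal eigenpairs $(\lambda_j,\phi_j)$. The manifold filter with response $h$ is
$$h(\mathcal L)f=\sum_jh(\lambda_j)\langle f,\phi_j\rangle\phi_j .$$
The convolutions of [1] have $h(\lambda)=\int_0^\infty\tilde h(t)e^{-t\lambda}dt$. This is bounded and Lipschitz when $\int(1+t)|\tilde h(t)|\,dt<\infty$.

Unless stated otherwise, $c,C>0$ depend only on $\mathcal M$ and may change from line to line.

## 3. Convergence of filtering at small bandwidths

### 3.1 Sampled manifolds as graphs

Let $x_1,\dots,x_n$, $n\ge2$, be independent with law $\mu$, and let $\mathbf P_nf=(f(x_i))_i$. For $0<\epsilon\le1$, let $\mathbf L=\mathbf L_n^\epsilon$ be the Laplacian with the weights of [1],
$$w_{ij}=\frac{k_{ij}}{n\epsilon(4\pi\epsilon)^{d/2}},\qquad k_{ij}=e^{-|x_i-x_j|^2/4\epsilon}.$$
Set
$$\nu=n\epsilon^{d/2},\qquad D=\nu(\log n)^{d/2}.$$
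The *pruned graph* keeps only the edges with $|x_i-x_j|\le4\sqrt{\epsilon\log n}$. Its expected degree is at most $CD$.

### 3.2 Resolvent approximation of the LB operator

**Theorem 1.** *There is a function $\beta_d:(0,\infty)\to(0,\infty)$, depending only on $d$, such that for all $n$, $\epsilon$ and smooth $\phi$,*
$$\mathbb E\big\|(I+\beta_d(\nu)\mathbf L)^{-1}\mathbf P_n(\phi+\mathcal L\phi)-\mathbf P_n\phi\big\|_n^2\le C(e^{-cD}+\epsilon^c)\|\phi\|_{C^3}^2. \tag{1}$$
*The same bound holds on the pruned graph. Moreover, $|\log\beta_d(\nu)|\le C\nu^{-c}$ for large $\nu$, and $c\nu^{-2/d}\le\log\beta_d(\nu)\le C\nu^{-2/d}$ for small $\nu$.*

*Proof.* See Appendix A.3. ∎

No gain is therefore needed if $\nu\to\infty$, however slowly. For small $\nu$ the gain is exponentially large, but it is the same for all manifolds of dimension $d$ and all sample sizes.

### 3.3 Graph filtering approximation of manifold filtering

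**Theorem 2.** *Let $h$ be $A_h$-Lipschitz with $|h|\le1$, and let $f\in H^1(\mathcal M)$. On both the full and the pruned graph,*
$$\Big(\mathbb E\big\|h(\beta_d(\nu)\mathbf L)\mathbf P_nf-\mathbf P_nh(\mathcal L)f\big\|_n^2\Big)^{1/2}\le C(1+A_h)(e^{-cD}+\epsilon^c)\|f\|_{H^1}. \tag{2}$$

*Proof.* See Appendix A.4. ∎

For a given filter and signal, error $\delta$ is thus reached with expected degree $O(\log(1/\delta))$ for all large $n$.

**Corollary 1.** *Consider a network with layers $f_l^p=\sigma(\sum_qh_l^{pq}(\mathcal L)f_{l-1}^q)$, with responses and inputs as in Theorem 2 and a 1-Lipschitz $\sigma$ satisfying $\sigma(0)=0$. Its implementation with $\beta_d(\nu)\mathbf L$ satisfies (2), with $C$ also depending on the depth and width.*

*Proof.* The filters and $\sigma$ do not increase $H^1$ norms on $\mathcal M$ or $\|\cdot\|_n$ distances on the graph, and $\sigma$ commutes with $\mathbf P_n$. Apply (2) to each manifold feature and add the errors. ∎

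### 3.4 Optimality of the bandwidth condition

**Theorem 3.** *Let $\phi,\psi$ be normalized eigenfunctions with eigenvalues $0<\lambda<\lambda'$, and suppose $h(\lambda)>h(\lambda')$. There are $c,C>0$, depending also on these data, with the following property. If $n\ge C$ and $D\le c\log n$, then with probability at least $1/2$ every nonincreasing $g:[0,\infty)\to\mathbb R$ satisfies*
$$\max_{f\in\{\phi,\psi\}}\|g(\mathbf L)\mathbf P_nf-\mathbf P_nh(\mathcal L)f\|_n\ge ce^{-CD}.$$

*Proof.* See Appendix A.5. ∎

In this range $\epsilon\le n^{-2/d}$, so the right side of (2) is also exponentially small in $D$.

**Corollary 2.** *Let $\epsilon=\epsilon_n\to0$. The following are equivalent.*

1. *There are gains $\beta_n>0$ such that $\|h(\beta_n\mathbf L)\mathbf P_nf-\mathbf P_nh(\mathcal L)f\|_n\to0$ in probability for all bounded Lipschitz $h$ and all $f\in L^2(\mathcal M)$.*
2. *This holds for $h(\lambda)=e^{-\lambda}$ and all smooth $f$, with gains that may depend on the sample.*
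3. *$\epsilon_nn^{2/d}\log n\to\infty$.*

*Proof.* Condition 3 says that $D\to\infty$. It implies 1 by Theorem 2, density of $H^1$, and $\mathbb E\|\mathbf P_nf\|_n^2=\|f\|_{L^2}^2$. Clearly 1 implies 2. If $D$ is bounded along a subsequence, Theorem 3 with $g(t)=e^{-\beta_nt}$ contradicts 2. ∎

The logarithm has a simple explanation. A weakly attached node only has to follow its surroundings on the macroscopic time scale. An edge that is weaker than typical by a small power of $n$ suffices for this, and Gaussian weights lose such a power at distance of order $\sqrt{\epsilon\log n}$.

Matching eigenvalues in order cannot give these results. If $D\to\infty$ and $D\le c\log n$, then with probability tending to one $\beta_d(\nu)\mathbf L$ has at least $\sqrt n$ eigenvalues below $C/n$ (Appendix A.5).

## 4. Conclusions

For uniform samples in dimension $d\ge2$, rescaled Gaussian graph filters with vanishing bandwidth are consistent exactly when $\epsilon\gg n^{-2/d}/\log n$. Near this threshold the error is exponentially small in the degree of the pruned graph. We have not determined the best constants in the exponents, the limit at fixed $D$, or the behavior under nonuniform sampling.

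## A. Appendix

We add a small conductance to all short edges, so that the contrast of the network is a small power of $n$. Lemma 1 homogenizes this network on patches where $\mathcal M$ is almost flat. Lemma 2 is used to show that the added conductance has a negligible effect.

### A.1 Homogenization of a flat network

In this subsection constants depend only on $d$. Fix $\nu>0$ and $\Lambda\ge2$. We write $\Lambda^{O(1)}$ for a bound of the form $\Lambda^{C(d)}$, uniform in $\nu$.

Tile $\mathbb R^d$ by unit boxes centered at the points $z\in\mathbb Z^d$, and let $[\xi]$ be the center of the box containing $\xi$. Take a Poisson process of intensity $\Lambda^d$, conditioned in each box to have between $1$ and $\Lambda^{d+1}$ points. Two points are *neighbors*, $\xi\sim\xi'$, if $|[\xi]-[\xi']|_\infty\le1$. Their conductance is
$$\mathsf c(\xi,\xi')=\exp\Big(-\frac{\Lambda^2|\xi-\xi'|^2}{4\nu^{2/d}}\Big)+\kappa,\qquad\kappa=\Lambda^{-3d-2}.$$
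For a function $u$ on the points, let $\tilde u$ be the multilinear interpolation of its box averages. Let $l_p(\xi)=p\cdot[\xi]$. The energy, gradient and flux in box $z$ are
$$\mathcal E_z(u,v)=\tfrac12\sum_{[\xi]=z}\sum_{\xi'\sim\xi}\mathsf c(\xi,\xi')\,(u(\xi')-u(\xi))(v(\xi')-v(\xi)),$$
$$G_z(u)=\int_{\text{box }z}\nabla\tilde u,\qquad p\cdot F_z(u)=\mathcal E_z(u,l_p).$$
We regard these as piecewise constant functions and write $\mathcal E(u)=\mathcal E(u,u)$. Let $\operatorname{osc}_zu$ be the oscillation of $u$ over the $3^d$ boxes around $z$. Then $\mathcal E_z(u)$ and $(\operatorname{osc}_zu)^2$ agree up to factors $\Lambda^{O(1)}$, and $|\nabla\tilde u|\le C\operatorname{osc}_zu$ on box $z$.

Let $Q_m$ be the centered cube of side $3^m$. For a cube $Q$, let $\langle\cdot\rangle_Q$ denote the mean over $Q$, and let $Q^\pm$ be $Q$ with one layer of boxes added or removed. A *test function* vanishes outside $Q^-$. Its energy and gradient vanish outside $Q$, and its mean gradient is zero. Call $u$ *harmonic* in $Q$ if $\langle\mathcal E(u,\varphi)\rangle_Q=0$ for all test functions $\varphi$. Define positive semidefinite matrices by
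$$p\cdot a(Q)p=\min_{\varphi\text{ test}}\langle\mathcal E(l_p+\varphi)\rangle_Q,\qquad q\cdot b(Q)q=\max_u\langle2q\cdot G(u)-\mathcal E(u)\rangle_Q. \tag{3}$$
They depend only on the points in $Q^+$ and have norm at most $\Lambda^{O(1)}$.

**Lemma 1.** *There are $\alpha=\alpha(d)>0$ and $\bar a=\bar a(\nu,\Lambda)>0$, with $\bar a^{\pm1}\le\Lambda^{O(1)}$, such that for all $m$,*
$$\mathbb E|a(Q_m)/\bar a-I|+\mathbb E|\bar a\,b(Q_m)-I|\le\Lambda^{O(1)}3^{-\alpha m/2}.$$

*Proof.* **Step 1: identities.** By gluing and restriction, $a(Q)$ and $b(Q)$ are at most their averages over a partition into subcubes. By cubic symmetry, $\mathbb Ea(Q_k)=\bar a_kI$ and $\mathbb Eb(Q_k)=\bar b_kI$. Both sequences are nonincreasing.

The optimizers $u_Q^p=l_p+\varphi$ and $v_Q^q$ in (3) are harmonic, and $\langle\mathcal E(v_Q^q,\cdot)\rangle_Q=q\cdot\langle G(\cdot)\rangle_Q$. Their mean gradients are $p$ and $b(Q)q$. Their mean fluxes are $a(Q)p$ and $q$. Pairing a harmonic $u$ with them gives
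$$|\langle G(u)\rangle_Q|^2\le|b(Q)|\langle\mathcal E(u)\rangle_Q,\qquad|\langle F(u)\rangle_Q|^2\le|a(Q)|\langle\mathcal E(u)\rangle_Q. \tag{4}$$
The mean energy of $u_Q^p-v_Q^q$ is $p\cdot ap+q\cdot bq-2p\cdot q\ge0$. Hence $\Theta_k:=\bar a_k\bar b_k\ge1$.

Fix a unit vector $e$ and put $w_Q=u_Q^e-v_Q^e$ and $J(Q)=\langle\mathcal E(w_Q)\rangle_Q$. For $u$ harmonic in $Q'$ we have $\langle\mathcal E(w_{Q'},u)\rangle_{Q'}=e\cdot\langle F(u)-G(u)\rangle_{Q'}$. Taking $u=w_Q$ and averaging over the subcubes $Q'\subset Q$ of side $3^k$ gives
$$\Delta_k:=\operatorname{avg}_{Q'}\langle\mathcal E(w_Q-w_{Q'})\rangle_{Q'}=\operatorname{avg}_{Q'}J(Q')-J(Q). \tag{5}$$

**Step 2: choice of scale.** We claim that
$$\Theta_m-1\le\Lambda^{O(1)}3^{-\alpha m}. \tag{6}$$
It suffices to treat those $m\ge2$ at which $3^{\alpha k}(\Theta_k-1)$ attains its maximum over $k\le m$. Fix such an $m$. Multiply all conductances by a constant so that $\bar a_m=\bar b_m=\theta:=\Theta_m^{1/2}$. This preserves every $\Theta_k$ and all bounds $\Lambda^{O(1)}$.

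Put $g=1-\theta^{-2}$ and $\delta_k=\Theta_k/\Theta_m-1$. For $k\le m$, both $\bar a_k/\theta$ and $\bar b_k/\theta$ lie in $[1,1+\delta_k]$. Let $s=2d+2$, let $j_0=j_0(d)$ be chosen below, and suppose $\alpha\le\alpha_0:=1/(4sj_0)$. By the choice of $m$ and convexity,
$$\delta_k\le(3^{\alpha(m-k)}-1)g\le(\alpha/\alpha_0)\,g\,3^{\alpha_0(m-k)}. \tag{7}$$
Set $\tau=\alpha g+\Lambda^{C}3^{-m/2j_0}$ with $C$ large. The constants below do not depend on $\alpha$.

**Step 3: moments.** Let
$$Z(Q)=|a(Q)/\theta-I|+|b(Q)/\theta-I|,\qquad V_k=\mathbb E[Z(Q_k)^2+Z(Q_k)^s].$$
For $j_0\le k\le m$, let $M$ be the average of $a/\theta$ over the subcubes of $Q_k$ of side $3^{k-j_0}$. Since $0\le a(Q_k)/\theta\le M$,
$$|a(Q_k)/\theta-I|\le|M-\mathbb EM|+\delta_{k-j_0}+\min\{1,\operatorname{tr}(M-a(Q_k)/\theta)\}.$$
The trace has mean at most $d\delta_{k-j_0}$. The same holds for $b$. The subcubes split into $3^d$ families, each consisting of independent cubes. The Marcinkiewicz–Zygmund inequality therefore gives
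$$V_k\le C3^{-dj_0}V_{k-j_0}+C(\delta_{k-j_0}+\delta_{k-j_0}^s),$$
with $C$ independent of $j_0$. Choose $j_0$ so that $C3^{-dj_0}\le1/3$. Iterating and using (7),
$$V_k\le C\alpha g\,3^{(m-k)/4}+\Lambda^{O(1)}3^{-k/j_0}\le C\tau3^{(m-k)/2}\qquad(0\le k\le m). \tag{8}$$

**Step 4: weak norms.** Let $Q=Q_m$, $R=3^m$, $w=w_Q$ and $P=(1-\theta)e$. Write $\|\cdot\|$ for the root mean square on $Q$. Let $H^{(k)}$ be obtained by averaging $H$ on each subcube of side $3^k$, and set
$$[H]_*=\sum_{k=0}^m3^{-(m-k)/2}\|H^{(k)}\|,\qquad X=[G(w)-P]_*+[F(w)+P]_*.$$
On a subcube $Q'$, the means of $G(w_{Q'})-P$ and $F(w_{Q'})+P$ are $(\theta-b(Q'))e$ and $(a(Q')-\theta)e$. Let $Z_*$ be the maximum of $Z$ over the subcubes of side $3^k$. Applying (4) to $w-w_{Q'}$ gives
$$\mathbb E\|(G(w)-P)^{(k)}\|^2+\mathbb E\|(F(w)+P)^{(k)}\|^2\le4\theta\,\mathbb E[(1+Z_*)\Delta_k]+2\theta^2V_k.$$
By (5), $\mathbb E\Delta_k\le2\theta\delta_k$ and $\Delta_k\le\theta(2+Z_*)$. With $t=3^{(m-k)/2}$, we also have $\mathbb E[Z_*^2;Z_*>t]\le t^{-2d}\mathbb EZ_*^s\le V_k$. The right side above is thus at most $C\theta^2(t\delta_k+V_k)\le C\theta^2\tau3^{3(m-k)/4}$. Minkowski's inequality yields
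$$\mathbb EX^2\le C\theta^2\tau. \tag{9}$$

**Step 5: div–curl estimate.** Let $\zeta=w-l_P$, shifted so that $W=\tilde\zeta$ has mean zero on $Q$. Then $\|\operatorname{osc}\zeta\|$, $\|\nabla W\|$ and $\|W\|/R$ are at most $\Lambda^{O(1)}$. Take a cutoff $0\le\chi\le1$ supported in $\frac23Q$, with $\chi=1$ on $Q_{m-1}$ and $|\nabla^j\chi|\le CR^{-j}$ for $j=1,2$.

Consider the test function $\chi([\xi])\zeta(\xi)$. For $x,\xi$ in box $z$, its increment from $\xi$ to a neighbor $\xi'$ is
$$\chi(x)(\zeta(\xi')-\zeta(\xi))+W(x)\nabla\chi(x)\cdot([\xi']-[\xi])+O\big(R^{-1}\operatorname{osc}_z\zeta+R^{-2}|W(x)|\big).$$
Since $w$ is harmonic,
$$\big|\langle\chi\mathcal E(w)-\chi P\cdot F(w)+W\nabla\chi\cdot F(w)\rangle_Q\big|\le\Lambda^{O(1)}/R. \tag{10}$$
The multiscale Poincaré inequality [13, Ch. 1], applied on each subcube of side $3^k$, states that
$$\|W-W^{(k)}\|\le C\|\nabla W\|+C\sum_{j\le k}3^j\|(\nabla W)^{(j)}\|.$$
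The right side is at most $CR\,3^{-(m-k)/2}X'$, where $X'=X+\Lambda^{O(1)}R^{-1/2}$. So $\Psi=W\nabla\chi$ satisfies $\|\Psi\|\le CX'$ and $\|\Psi-\Psi^{(k)}\|\le C3^{-(m-k)/2}X'$. The same bounds hold for $\Psi=\chi P$, with $|P|$ in place of $X'$. For $H$ constant on boxes,
$$\langle\Psi\cdot H\rangle_Q=\Psi^{(m)}\cdot H^{(m)}+\sum_{k<m}\langle(\Psi^{(k)}-\Psi^{(k+1)})\cdot H^{(k)}\rangle_Q.$$
Use this in (10) with $H=F(w)+P$. We obtain
$$\langle\chi\mathcal E(w)\rangle_Q+\langle\chi\rangle_Q|P|^2\le CX'(X'+|P|).$$
Since $\chi=1$ on $Q_{m-1}$, Young's inequality and (9) give
$$\mathbb E\langle\mathcal E(w)\rangle_{Q_{m-1}}+(\theta-1)^2\le C\theta^2\tau.$$
By (5) and (7), the first term is at least $\frac12\mathbb EJ(Q_{m-1})-3^d\mathbb E\Delta_{m-1}\ge\theta-1-C\theta\tau$. Hence $\theta(\theta-1)\le C\theta^2\tau$, and so $g\le C\tau$. Choose $\alpha$ with $C\alpha\le1/2$. Then $g\le\Lambda^{O(1)}3^{-m/2j_0}$, which proves (6).

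**Step 6: conclusion.** Undo the normalization and let $\bar a=\lim\bar a_k$. Then $1/\bar b_k\le\bar a\le\bar a_k$, so $\bar a_k/\bar a$ and $\bar a\bar b_k$ lie in $[1,\Theta_k]$. Let $M$ be the average of $a/\bar a$ over the subcubes of $Q_m$ of side $3^k$, with $k=\lceil m/2\rceil$. The positive semidefinite matrix $M-a(Q_m)/\bar a$ has expected trace at most $d(\Theta_k-1)$. Also $\mathbb E|M-I|\le\Theta_k-1+\Lambda^{O(1)}3^{-d(m-k)/2}$. Now apply (6), and argue in the same way for $b$. ∎

### A.2 Connections around holes in the sample

**Lemma 2.** *Fix $A\ge1$, and let constants depend also on $A$. There is $C_0\ge A$ with the following property. Suppose $nr^d\ge C_0$ and $C_0r\le\rho\le1/C_0$. On an event of probability at least $1-Cne^{-c\rho/r}$, the nodes can be labeled good or bad so that:*

*(a) Any two good nodes $x,y$ are joined by a chain of nodes in $B(x,\operatorname{dist}(x,y)+C\rho)$ with steps shorter than $2r$.*

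*(b) Every bad cluster, meaning a component of the bad nodes under steps shorter than $Ar$, has diameter at most $2\rho$ and has a good node within distance $3\rho$.*

*(c) The expected number of bad nodes on this event is at most $Cne^{-cnr^d}$.*

*Proof.* Let $V$ be the set of points at distance at least $r$ from every node. Let $K_1,K_2,\dots$ be the finitely many components of its closed $Ar$-neighborhood.

Fix a maximal $r/2$-separated net, and join net points at distance at most $2(A+1)r$. This graph has bounded degree. Call a net point *empty* if its $r/4$-ball contains no node. Any $k$ given net points are all empty with probability at most $e^{-cknr^d}$, even conditionally on one node.

The net points within $r/2$ of $V\cap K_i$ are empty. They form a connected set, because their open $(A+1)r$-balls meet and cover $K_i$. If there are $k$ of them, then $\operatorname{diam}K_i\le Ckr$. At most $C^k$ connected $k$-sets contain a given net point. A union bound shows that all $K_i$ have diameter at most $\rho$, with the stated probability.

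Since $d\ge2$, the complement of a small closed ball is connected. So $\mathcal M\setminus K_i$ has a unique large component. Its complement $\widehat K_i$ is compact and connected, and lies in a closed ball of radius $\operatorname{diam}K_i$. The boundary $\partial\widehat K_i\subset\partial K_i$ avoids $V$. It is connected by unicoherence of a coordinate ball: two closed connected sets that cover the ball have connected intersection. The sets $\widehat K_i$ are nested or disjoint. Keep the maximal ones, and let $\Omega$ be the complement of their union. Call a node *good* if its distance to $\Omega$ is less than $Ar$.

(a) Join $x$ and $y$ to points of $\Omega$ by geodesics shorter than $Ar$. These avoid $V$. Join the two endpoints by a minimizing geodesic. Whenever it meets some $\widehat K_i$, replace the part between first entry and last exit by $\partial\widehat K_i$. The resulting connected set avoids $V$, so the open $r$-balls around the nodes cover it. This gives the chain.

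(b) The $Ar$-ball around a bad node lies in a single $\widehat K_i$, and hence so does its cluster. A point of $\partial\widehat K_i$ has a node at distance less than $r$, and that node is good.

(c) If $x_1$ is bad, then for some $k\ge1$ a connected set of $k$ empty net points lies within $Ckr$ of it. This has probability at most $\sum_kCk^dC^ke^{-cknr^d}\le Ce^{-cnr^d}$. ∎

### A.3 Proof of Theorem 1

Say that a gain $\beta$ has *accuracy* $\eta$ if the left side of (1), with $\beta$ in place of $\beta_d(\nu)$, is at most $\eta\|\phi\|_{C^3}^2$ for all smooth $\phi$. Every gain has accuracy $C$, so we may assume that $n$ and $D$ are large. Define
$$\beta(\nu,\Lambda)=(4\pi)^{d/2}\nu^{1+2/d}\Lambda^{d-2}/\bar a(\nu,\Lambda).$$
We first prove two claims for a small $\gamma=\gamma(d)\le1/(10d^2)$.

**(S)** If $n^{\gamma/3}\le\Lambda\le n^\gamma$ and $\nu\le\Lambda$, then $\beta(\nu,\Lambda)$ has accuracy $C(e^{-cD}+n^{-c})$.

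**(L)** If $\nu\ge n^{\gamma/3}$, then the gain $1$ has accuracy $C(\sqrt\epsilon+n^{-c})$.

**Step 1: variational reduction.** Let $\|\phi\|_{C^3}\le1$, omit $\mathbf P_n$ from the notation, and put $u=(I+\beta\mathbf L)^{-1}(\phi+\mathcal L\phi)$. Then $|u|\le C$ by the maximum principle, and $\beta\langle u,\mathbf Lu\rangle_n\le C$. Set
$$\mathcal I(v)=\beta\langle v,\mathbf Lv\rangle_n-2\langle v,\mathcal L\phi\rangle_n+\|\nabla\phi\|_{L^2}^2.$$
Since $u$ minimizes $\mathcal I(v)+\|v-\phi\|_n^2$,
$$\|u-\phi\|_n^2\le\|v-\phi\|_n^2+\mathcal I(v)-\mathcal I(u)\quad\text{for all }v. \tag{11}$$
Note also that $\mathbb E\big|\langle\phi,\mathcal L\phi\rangle_n-\|\nabla\phi\|_{L^2}^2\big|\le Cn^{-1/2}$.

In case (L) take $\Lambda=\nu^{1/2d}$. In both cases put $\rho=\Lambda n^{-1/d}$. Partition $\mathcal M$ into cells $S$ of diameter at most $\rho/4$ and measure at least $c\rho^d$. By Chernoff's bound, outside an event of probability $Cne^{-c\Lambda}$, each cell contains $(1\pm\Lambda^{-1/2})n\mu(S)$ nodes. We discard the exceptional event, which is harmless since $|u-\phi|\le C$. If $|v|\le C$ and $v^\circ:\mathcal M\to\mathbb R$ is the cellwise average of $v$, then
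$$\Big|\int v^\circ\mathcal L\phi\,d\mu-\langle v,\mathcal L\phi\rangle_n\Big|\le C(\rho+\Lambda^{-1/2}). \tag{12}$$

**Step 2: charts for (S).** Let $\beta=\beta(\nu,\Lambda)$ and $\mathcal K(v)=\sum_{i<j}k_{ij}(v_i-v_j)^2$. Then
$$\beta\langle v,\mathbf Lv\rangle_n=\rho^{d-2}\mathcal K(v)/\bar a,\qquad\Lambda\le\rho^2/\epsilon=\Lambda^2\nu^{-2/d}\le\Lambda^2\log n.$$
Let $Q=Q_m$, where $R=3^m$ is the largest power of $3$ not exceeding $n^{1/(10d^2)}$.

Let $d\omega$ be the natural probability measure on orthonormal frames $\omega=(x,e)$, where $e:\mathbb R^d\to T_x\mathcal M$ is an isometry. Put
$$E_\omega(\xi)=\exp_x(\rho e\xi),\qquad p_\omega=e^{-1}\nabla\phi(x).$$
Averaging over $e$ and using polar coordinates around $x_i$ shows that
$$\mathcal F_i=\{\omega:x_i\in E_\omega(Q)\}\quad\text{has measure}\quad(R\rho)^d(1+O(R^2\rho^2)). \tag{13}$$
The points $\xi_i=E_\omega^{-1}(x_i)$ in $Q^+$ number between $1$ and $\Lambda^{d+1}$ per box. They define a network as in A.1, with matrices $a^\omega,b^\omega$ on $Q$.

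After scaling by $\rho$, the chart distorts volumes and squared chord lengths by factors $1+O(R^2\rho^2)$. For neighbors this gives
$$k_{ij}+\kappa=(1+O(n^{-1/d}))\,\mathsf c(\xi_i,\xi_j). \tag{14}$$
For fixed $\omega$, the law of the points is within total variation distance
$$C\big[(R\rho)^d+(R\Lambda)^d(R\rho)^2+R^de^{-\Lambda}\big]\le Cn^{-1/d}$$
of the law in A.1. The three terms account for Poisson approximation, volume distortion and conditioning. Define
$$\Xi=\int\big(|a^\omega/\bar a-I|+|\bar a\,b^\omega-I|\big)\,d\omega,$$
and set $\Xi=0$ on the discarded event. Lemma 1 gives $\mathbb E\Xi\le\Lambda^{O(1)}R^{-\alpha/2}$.

**Step 3: a competitor.** In chart $\omega$, let $y^\omega$ equal $u_Q^{p_\omega}$ on $Q^-$ and $p_\omega\cdot\xi$ elsewhere. It differs from $u_Q^{p_\omega}$ by $O(1)$, and only in a boundary layer. Hence
$$\langle\mathcal E(y^\omega)\rangle_Q\le p_\omega\cdot a^\omega p_\omega+\Lambda^{O(1)}R^{-1/2}.$$
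Let $\varphi_i^\omega=y^\omega(\xi_i)-p_\omega\cdot\xi_i$, extended by zero outside the chart. The maximum principle gives $|\varphi^\omega|\le CR$. Set
$$v_i=\phi(x_i)+\rho\int\varphi_i^\omega\,\frac{d\omega}{(R\rho)^d}.$$
Then $|v-\phi|\le CR\rho$. Suppose $\operatorname{dist}(x_i,x_j)\le\rho/2$. For $\omega\in\mathcal F_i$ the points $\xi_i,\xi_j$ are neighbors, and for other $\omega$ we have $\varphi_i^\omega=\varphi_j^\omega=0$. Taylor's formula and (13) give
$$v_i-v_j=\rho\int_{\mathcal F_i}\big(y^\omega(\xi_i)-y^\omega(\xi_j)\big)\frac{d\omega}{(R\rho)^d}+O(R\rho^2).$$
The remainders have total energy at most $\Lambda^{O(1)}(R\rho)^2$ after multiplication by $\rho^{d-2}/\bar a$. All other pairs have $k_{ij}\le e^{-\Lambda/64}$ and are negligible. Jensen's inequality, (13) and (14) now give
$$\beta\langle v,\mathbf Lv\rangle_n\le\|\nabla\phi\|_{L^2}^2+C\Xi+\Lambda^{O(1)}R^{-1/2}. \tag{15}$$

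**Step 4: the added conductance is negligible.** Apply Lemma 2 with $r=\sqrt{\epsilon\log\Lambda}$ and $A=4\sqrt{3d+2}$. Here $nr^d\ge cD$ and $\rho/r\ge n^c$, so its exceptional event can also be discarded.

Define $\hat u=u$ at good nodes. On each bad cluster, clip $u$ to the smallest interval containing its values at the good nodes within distance $3\rho$ of the cluster. Then $|\hat u|\le C$. Clipping does not increase the increment along any edge shorter than $Ar$. Every other edge has $k_{ij}\le\Lambda^{-A^2/16}=\kappa$.

Call a pair *near* if its distance is at most $4\sqrt d\rho$. For a near pair, $\hat u_i$ and $\hat u_j$ lie between the values of $u$ at two good nodes within $C\rho$. By Lemma 2(a), these nodes are joined within distance $C\rho$ by at most $C\Lambda^d$ edges, each with $k\ge1/\Lambda$. Each edge serves at most $C\Lambda^{2d}$ near pairs. By Cauchy–Schwarz,
$$\sum_{\text{near}}(\hat u_i-\hat u_j)^2\le C\Lambda^{3d+1}\mathcal K(u),\qquad\sum_{\text{near}}(k_{ij}+\kappa)(\hat u_i-\hat u_j)^2\le\Big(1+\frac C\Lambda\Big)\mathcal K(u). \tag{16}$$

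**Step 5: lower bound on the energy.** Neighbors in a chart are near. Use (13), (14) and (16), and then (3) with $q=\bar a\rho p_\omega$:
$$\beta\langle u,\mathbf Lu\rangle_n+\frac C\Lambda\ge\int\frac{\langle\mathcal E(\hat u)\rangle_Q}{\bar a\rho^2}\,d\omega\ge\frac2\rho\int p_\omega\cdot\langle G(\hat u)\rangle_Q\,d\omega-\|\nabla\phi\|_{L^2}^2-C\Xi. \tag{17}$$
By the divergence theorem, $R^d\langle G(\hat u)\rangle_Q$ is the integral over $\partial Q$ of the interpolant of $\hat u$ times the outer normal $\mathbf n$.

Let $o(x)$ be the oscillation of $\hat u$ over $B(x,2\sqrt d\rho)$. At $\xi\in\partial Q$, the interpolant differs from $\hat u^\circ(E_\omega\xi)$ by at most $o(E_\omega\xi)$. By (16) and $\mathcal K(u)\le C\bar a\rho^{2-d}$,
$$\|o\|_{L^2}^2\le C\rho^d\sum_{\text{near}}(\hat u_i-\hat u_j)^2\le\Lambda^{O(1)}\rho^2.$$
Let $\Phi_\xi\omega$ be the parallel transport of $\omega$ along the geodesic to $E_\omega\xi$. The geodesic frame flow preserves $d\omega$, and $\Phi_\xi^{-1}=\Phi_{-\xi}$. Changing variables for each $\xi$ shows that, up to an error $\Lambda^{O(1)}/R$,
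$$\frac1\rho\int p_\omega\cdot\langle G(\hat u)\rangle_Q\,d\omega\quad\text{equals}\quad\int\hat u^\circ(x)\Big[\frac1{\rho R^d}\int_{\partial Q}p_{\Phi_{-\xi}\omega}\cdot\mathbf n\,d\xi\Big]d\omega.$$
In the frame $\omega$ we have $p_{\Phi_{-\xi}\omega}=p_\omega-\rho\nabla^2\phi(x)\xi+O(R^2\rho^2)$. The bracket is therefore $\mathcal L\phi(x)+O(R\rho)$. With (12) and (17), this gives
$$\mathcal I(u)\ge-C\Xi-C\,\#\{\text{bad nodes}\}/n-C\Lambda^{-1/2}-\Lambda^{O(1)}/R.$$
Insert this and (15) into (11), and take expectations. The accuracy is at most
$$C\big(e^{-cD}+\Lambda^{-1/2}+\Lambda^{O(1)}R^{-\alpha/2}\big).$$
The exponent $O(1)$ does not depend on $\gamma$. Choosing $\gamma$ small proves (S).

**Step 6: proof of (L).** Define
$$\mathcal L^\epsilon\phi(x)=\frac1{\epsilon(4\pi\epsilon)^{d/2}}\int e^{-|x-y|^2/4\epsilon}(\phi(x)-\phi(y))\,d\mu(y).$$
This operator is positive semidefinite. The standard Taylor expansion (see [16]) gives $\|\mathcal L^\epsilon\phi-\mathcal L\phi\|_\infty\le C\sqrt\epsilon$. Since $\mathbb E\langle\phi,\mathbf L\phi\rangle_n\le\langle\phi,\mathcal L^\epsilon\phi\rangle$, we get $\mathbb E\mathcal I(\phi)\le C\sqrt\epsilon$.

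Here $\rho=\sqrt\epsilon/\Lambda$. For $x,y$ in the cells of $x_i,x_j$,
$$|x_i-x_j|^2\le(1+1/\Lambda)|x-y|^2+(1+\Lambda)\rho^2.$$
Put $\epsilon'=\epsilon/(1+1/\Lambda)$. Jensen's inequality on each pair of cells gives
$$(1+C\Lambda^{-1/2})\langle u,\mathbf Lu\rangle_n\ge\langle u^\circ,\mathcal L^{\epsilon'}u^\circ\rangle\ge2\langle u^\circ,\mathcal L^{\epsilon'}\phi\rangle-\langle\phi,\mathcal L^{\epsilon'}\phi\rangle.$$
By (12), $\mathcal I(u)\ge-C(\sqrt\epsilon+\Lambda^{-1/2})$. Taking $v=\phi$ in (11) proves (L).

**Step 7: a gain depending only on $\nu$.** Work on the sphere of volume one, with a normalized eigenfunction $\phi$ of eigenvalue $\lambda>0$. Suppose $\beta$ and $\beta'$ both have a small accuracy $\eta$ for the same $n,\epsilon$. The expected spectral measure of $\mathbf L$ at $\phi$ is a probability measure. Hence some $t\ge0$ satisfies
$$\Big|\frac{1+\lambda}{1+\beta t}-1\Big|^2+\Big|\frac{1+\lambda}{1+\beta't}-1\Big|^2\le C\eta.$$
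It follows that $|\log(\beta/\beta')|\le C\sqrt\eta$.

Fix $\nu$, and let $\Lambda\ge\max(\nu,C)$ satisfy $\nu(\log\Lambda)^{d/2}\ge C$. With $n=\lceil\Lambda^{2/\gamma}\rceil$, claim (S) applies to every $\Lambda'\in[\Lambda,\Lambda^2]$. Compare these gains, and sum the bounds along $\Lambda,\Lambda^2,\Lambda^4,\dots$. This shows that $\beta_d(\nu):=\lim_{\Lambda'\to\infty}\beta(\nu,\Lambda')$ exists in $(0,\infty)$, and that
$$\Big|\log\frac{\beta_d(\nu)}{\beta(\nu,\Lambda)}\Big|\le C\big(e^{-c\nu(\log\Lambda)^{d/2}}+\Lambda^{-c}\big). \tag{18}$$
For large $\nu$, take $\Lambda=\nu$. Then (L) also applies, so $|\log\beta_d(\nu)|\le C\nu^{-c}$.

Return to $\mathcal M$. Replacing $\beta$ by $\beta'$ changes the resolvent by at most $|\log(\beta/\beta')|$ in norm. If $\nu\le n^\gamma$, use (S) and (18) with $\Lambda=n^\gamma$. Otherwise use (L). Since $D\ge1$ implies $\epsilon\ge n^{-2/d}/\log n$, the term $n^{-c}$ is bounded by a power of $\epsilon$. This proves (1).

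**Step 8: pruning and small $\nu$.** The same two cases give $\beta_d(\nu)w_{ij}\le Cn^2k_{ij}$, provided $\gamma$ is small. Deleted edges have $k_{ij}\le n^{-4}$. So pruning changes $\beta_d(\nu)\mathbf L$, and hence its resolvent, by at most $C/n$ in norm.

For small $\nu$, (18) with $\log\Lambda=C\nu^{-2/d}$ gives $\log\beta_d(\nu)\le C\nu^{-2/d}$.

For the reverse bound, use the sphere and eigenfunction of Step 7, with $n=\lceil\exp(C_1\nu^{-2/d})\rceil$ and $C_1$ large. Join nodes at Euclidean distance at most $c_0n^{-1/d}$. The expected number of self-avoiding paths of $k$ steps is at most $n(Cc_0^d)^k$. For small $c_0$, with probability at least $1-1/n$, all clusters therefore have diameter at most $n^{-1/d}\log n$.

On this event, let $v$ be constant on each cluster and equal to $\phi$ at one of its nodes. Between clusters,
$$|v_i-v_j|\le C|x_i-x_j|\log n,\qquad k_{ij}\le e^{-c\nu^{-2/d}}k_{ij}^{1/2}.$$
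So the expectation of $\langle v,\mathbf Lv\rangle_n$ on this event is at most $C(\log n)^2e^{-c\nu^{-2/d}}$. On the other hand, $v$ is uniformly close to $\phi$. By (1), with probability at least $1/2$,
$$\beta_d(\nu)\langle v,\mathbf Lv\rangle_n\ge\|v-(I+\beta_d(\nu)\mathbf L)^{-1}v\|_n^2\ge c.$$
Thus $\log\beta_d(\nu)\ge c\nu^{-2/d}$ for small $\nu$. ∎

### A.4 Proof of Theorem 2

For $t,\lambda\ge0$ we have $1+t\le(1+\lambda)(1+|t-\lambda|)$. Therefore
$$|h(t)-h(\lambda)|\le\min\{2,A_h|t-\lambda|\}\le(2+A_h)(1+\lambda)\Big|\frac{1+\lambda}{1+t}-1\Big|.$$
Let $\eta=e^{-cD}+\epsilon^c$. Elliptic regularity gives $\|\phi_j\|_{C^3}\le C(1+\lambda_j)^C$. By (1) and the spectral theorem, the left side of (2) for $f=\phi_j$ is at most $C(1+A_h)(1+\lambda_j)^C\sqrt\eta$.

Split a general $f$ at frequency $T\ge1$. At most $CT^{d/2}$ eigenvalues lie below $T$. The part of $f$ above $T$ has $L^2$ norm at most $T^{-1/2}\|f\|_{H^1}$, and it contributes at most twice that amount. The total error is at most
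$$C(1+A_h)\big(T^C\sqrt\eta+T^{-1/2}\big)\|f\|_{H^1}.$$
Take $T=\max(1,\eta^{-1/(2C+1)})$ and decrease $c$. ∎

### A.5 Proof of Theorem 3

Choose $c_1>0$ such that the sets $\{\phi\ge c_1\}$ and $\{\phi\le-c_1\}$ both have measure at least $3c_1$. Define $r$ by $nr^d=\max(D,C_1)$ with $C_1$ large, and put $T=r^2/\epsilon\ge\log n$. The Laplacian with weights $k_{ij}$ is a multiple of $\mathbf L$. Let $\Pi$ be its spectral projector onto $[0,e^{-7T}]$, and let $t_0$ be the corresponding cutoff for $\mathbf L$. We show that $\phi$ has substantial mass above the cutoff and $\psi$ has substantial mass below it.

**Mass above the cutoff.** Apply Lemma 2 with $A=1$ and $\rho=1/C_0$. For large $C_1$ and $n$, with probability at least $3/4$ each of the two sets above contains at least $c_1n$ good nodes.

We have $\mathcal K(\Pi\phi)\le Cne^{-7T}$, while edges shorter than $2r$ have $k_{ij}\ge e^{-T}$. So $\Pi\phi$ changes by at most $Cn^{-5/2}$ along each such edge. By Lemma 2(a), it is within $Cn^{-3/2}$ of a constant on the good nodes. Hence
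$$\|(I-\Pi)\phi\|_n\ge c.$$

**Mass below the cutoff.** Call a node *isolated* if no other node lies within Euclidean distance $8r$. Its coordinate vector $\mathbf e_i$ satisfies, in the Euclidean norm,
$$|(I-\Pi)\mathbf e_i|^2\le e^{7T}\mathcal K(\mathbf e_i)\le ne^{-9T}\le n^{-8}.$$
Thus $(\Pi\psi)_i=\psi(x_i)+O(n^{-7/2})$ at isolated nodes.

Let $S=\frac1n\sum_{i\text{ isolated}}\psi(x_i)^2$. Then
$$\mathbb ES\ge(1-Cr^d)^n\ge ce^{-CD}\ge cn^{-1/4},$$
provided the constant in $D\le c\log n$ is small. Isolated nodes are $8r$-separated, so moving one node changes the status of boundedly many nodes. The Efron–Stein inequality gives $\operatorname{Var}S\le C/n$. With probability tending to one, $S\ge\mathbb ES/2$, and then
$$\|\Pi\psi\|_n\ge ce^{-CD}.$$

**Conclusion.** Both bounds hold with probability at least $1/2$. Let $g$ be nonincreasing, and let $\delta=(h(\lambda)-h(\lambda'))/2$. If $g(t_0)\ge h(\lambda')+\delta$, the error on $\psi$ is at least $\delta\|\Pi\psi\|_n$. Otherwise $g\le h(\lambda)-\delta$ on $(t_0,\infty)$, and the error on $\phi$ is at least $\delta\|(I-\Pi)\phi\|_n$. ∎

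Finally, suppose $D\to\infty$ and $D\le c\log n$. The estimate for $S$, with $\psi$ replaced by $1$, gives at least $\sqrt n$ isolated nodes with probability tending to one. These nodes have no edges in the pruned graph. By Step 8 of A.3 and Weyl's inequality, $\beta_d(\nu)\mathbf L$ has at least $\sqrt n$ eigenvalues below $C/n$, as stated in Section 3.4.
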